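# A SHORT PROOF OF THE DONOHO–LOW RENORMALIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

Consider estimating a linear functional from indirect white noise data over a convex, centrosymmetric class. Suppose that the problem is homogeneous under dilation, with rate exponent in $[0,1]$. A theorem of Donoho and Low evaluates the minimax affine risk and shows that no estimate can reduce it by more than one fifth. We give a self-contained proof. The affine risk comes from one Hahn–Banach extension. The factor $4/5$, previously taken from computer studies of the bounded normal mean, comes from the Cauchy–Schwarz inequality and five substitutions in a closed formula.

**1. Introduction.** Let $f$ be an unknown function on $R^d$, observed through

$$Y(dt)=(Kf)(t)\,dt+\varepsilon W(dt),\tag{1}$$

where $K$ is a linear operator and $W(dt)$ is white noise. The aim is to estimate a linear functional $T(f)$ under squared error, given a smoothness bound $J_2(f)\le C$. Theorem 1 of Donoho and Low (1992) treats the case where $T(f)$, $\|Kf\|_2$ and $J_2(f)$ all scale by powers under dilation of $f$. It says that the modulus of continuity is a power of $\varepsilon$, it gives the minimax affine risk exactly, and it bounds the unrestricted minimax risk below by $4/5$ of the affine risk.

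The statement about the modulus is a change of variables. The other two rest on substantial outside results:

1. The general formula for the affine risk in terms of the modulus, which comes from the theory of hardest one-dimensional subfamilies [Ibragimov and Hasminskii (1984), Donoho and Liu (1991), Donoho (1994)].
2. The bound $5/4$ on the ratio of affine to unrestricted minimax risk for a normal mean in $[-\tau,\tau]$, uniformly in $\tau$. Donoho, Liu and MacGibbon (1990) established this with the aid of a computer. Montiel Olea and Zubova (2026) describe other numerical work on that problem. We know of no earlier proof that avoids machine computation.

The proof below uses neither result. Section 2 records the scaling. In Section 3 the arithmetic–geometric mean inequality turns the scaling law into a linear bound on $T$, and the Hahn–Banach theorem turns that bound into an optimal kernel. No extremal function or hardest subfamily has to exist. Section 4 obtains the factor $4/5$ from two observations. First, there is a very accurate lower bound in closed form for the bounded normal mean. Second, by concavity, a single $\tau$ serves a whole interval of rate exponents, so five values of $\tau$ are enough. The theorem is stated at the end of that section. Two short proofs are deferred to Section 5.

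Several ingredients are borrowed. The scaling argument is that of Donoho and Low, and the reduction to line segments is standard in the papers listed under item 1. The duality argument belongs to optimal recovery, where it goes back to Smolyak; see Micchelli and Rivlin (1977) and, for the product space form, Foucart and Paouris (2023). Our lower bound is a covariance inequality of the type studied by Weiss and Weinstein (1985). It is a discrete relative of the information inequality bounds of Brown and Low (1991) and especially of Young (2026, Theorem 2), who reaches the factor $1/1.37$ in a problem with rate exponent $4/5$. The iterated chi-square bounds of Low (2010) are also close in spirit. What we add is the use of normal test densities with variance *less than one*, placed between neighboring parameter values, together with the reduction to five cases.

Two limitations should be noted. We prove the factor $4/5$ for all the homogeneous problems covered by the theorem, but we do not reprove item 2 for every $\tau$. Also, some decimal arithmetic remains. It involves only square roots, exponentials and logarithms, and all of it appears in Table 1.

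**2. The experiment and its scaling.** Let $\mathscr D$ be a real vector space of functions on $R^d$, closed under the maps $\mathscr U_{a,b}f=af(b\,\cdot)$ for $a,b>0$. Let $T:\mathscr D\to R$ and $K:\mathscr D\to L_2$ be linear, and put $J_0(f)=T(f)$ and $J_1(f)=\|Kf\|_2$. Let $J_2:\mathscr D\to[0,\infty)$. We assume that

$$J_i(\mathscr U_{a,b}f)=ab^{s_i}J_i(f),\quad i=0,1,2,\qquad s_1\ne s_2,\qquad r=\frac{s_0-s_2}{s_1-s_2}\in[0,1].\tag{2}$$

Fix $\varepsilon,C>0$. As in Section 2 of Donoho and Low (1992), the class $\mathscr F=\{f:J_2(f)\le C\}$ is assumed convex and centrosymmetric. Equivalently, $J_2$ is a seminorm.

Observing (1) means observing the Gaussian process $Y(\psi)=\int\psi(t)Y(dt)$, $\psi\in L_2$, with mean $\langle\psi,Kf\rangle$ and covariance $\varepsilon^2\langle\psi,\psi'\rangle$. An estimate is affine if it has the form $c+Y(\psi)$. Write

$$R^*(\varepsilon)=\inf_{\hat T}\sup_{f\in\mathscr F}E_f\big(\hat T-T(f)\big)^2,$$

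and write $R_A^*(\varepsilon)$ for the same infimum over affine estimates. The modulus of continuity is

$$\omega(\varepsilon)=\sup\{|T(f_1)-T(f_0)|:\ \|Kf_1-Kf_0\|_2\le\varepsilon,\ f_0,f_1\in\mathscr F\}.$$

Finally, for $x,y>0$ put

$$\operatorname{val}(\mathscr P_{x,y})=\sup\{T(f):\ J_1(f)\le x,\ J_2(f)\le y\}\in[0,\infty].$$

We use the abbreviations

$$M=\operatorname{val}(\mathscr P_{1,1})\,\varepsilon^rC^{1-r},\qquad H(r)=r^r(1-r)^{1-r},$$

with $0^0=1$.

Since $s_1\neq s_2$, for any $x,y>0$ we can solve $ab^{s_1}=x$ and $ab^{s_2}=y$. Since $s_0=rs_1+(1-r)s_2$, the resulting bijection $\mathscr U_{a,b}$ of $\mathscr D$ acts by

$$(J_0,\ J_1,\ J_2)\longmapsto(x^ry^{1-r}J_0,\ xJ_1,\ yJ_2).\tag{3}$$

Therefore $\operatorname{val}(\mathscr P_{x,y})=x^ry^{1-r}\operatorname{val}(\mathscr P_{1,1})$. Passing from a pair $f_0,f_1$ to $\pm(f_1-f_0)/2$, and from a function $f$ to the pair $\pm f$, shows that $\omega(\varepsilon)=2\operatorname{val}(\mathscr P_{\varepsilon/2,C})$. This gives our first lemma.

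LEMMA 1. *For $x,y>0$, $\operatorname{val}(\mathscr P_{x\varepsilon,\,yC})=Mx^ry^{1-r}$. Moreover, $\omega(\varepsilon)=2^{1-r}M$.*

**3. The affine risk.**

3.1. *An optimal kernel.* Suppose that $M<\infty$, and put

$$\alpha=M\sqrt{rH(r)},\qquad\beta=M\sqrt{(1-r)H(r)}.$$

For $0<r<1$, the weighted arithmetic–geometric mean inequality gives

$$Mx^ry^{1-r}=M\sqrt{H(r)}\left(\frac{x}{\sqrt r}\right)^{r}\left(\frac{y}{\sqrt{1-r}}\right)^{1-r}\le\alpha x+\beta y.$$

For $r=0$ or $1$, the outer expressions are equal. Apply Lemma 1 to $\pm f$, and let $x$ decrease to $\|Kf\|_2/\varepsilon$ and $y$ to $J_2(f)/C$. We obtain

$$|T(f)|\le\frac{\alpha}{\varepsilon}\|Kf\|_2+\frac{\beta}{C}J_2(f),\qquad f\in\mathscr D.$$

Thus the linear functional $(Kf,f)\mapsto T(f)$, defined on a subspace of $L_2\times\mathscr D$, is dominated by the seminorm

$$p(g,f)=\frac{\alpha}{\varepsilon}\|g\|_2+\frac{\beta}{C}J_2(f).$$

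By the Hahn–Banach theorem it has a linear extension $\Lambda$ to $L_2\times\mathscr D$ with $|\Lambda|\le p$. By the Riesz representation theorem, $\Lambda(g,0)=\langle\psi,g\rangle$ for some $\psi$ with $\|\psi\|_2\le\alpha/\varepsilon$. For $f\in\mathscr F$,

$$|T(f)-\langle\psi,Kf\rangle|=|\Lambda(0,f)|\le\beta.$$

So $Y(\psi)$ has variance at most $\alpha^2$ and squared bias at most $\beta^2$. Hence

$$R_A^*(\varepsilon)\le\alpha^2+\beta^2=H(r)M^2.\tag{4}$$

The bound $R_A^*(\varepsilon)\le H(r)M^2$ is trivial when $M=\infty$.

3.2. *Line segments.* Let $\rho(\tau)$ be the minimax mean squared error for estimating $\theta\in[-\tau,\tau]$ from $X\sim N(\theta,1)$. Let $\rho_A(\tau)$ be the same quantity for estimates $c+\lambda X$. Restricting $f$ to a segment through the origin gives the following bounds, proved in Section 5.1.

LEMMA 2. *For every $\tau>0$,*

$$R^*(\varepsilon)\ge M^2\tau^{2r-2}\rho(\tau),\qquad R_A^*(\varepsilon)\ge M^2\tau^{2r-2}\rho_A(\tau).$$

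The risk of $c+\lambda X$, averaged over $\theta=\pm\tau$, is

$$c^2+\lambda^2+(1-\lambda)^2\tau^2\ge\frac{\tau^2}{1+\tau^2}.$$

Hence $R_A^*(\varepsilon)\ge M^2\tau^{2r}/(1+\tau^2)$. Take $\tau^2=r/(1-r)$, or the corresponding limit if $r$ is $0$ or $1$. The lower bound then matches (4), so

$$R_A^*(\varepsilon)=H(r)M^2.\tag{5}$$

**4. The factor 4/5.** By Lemma 2 and (5), it remains to find, for each $r\in[0,1]$, one value of $\tau$ such that

$$\tau^{2r-2}\rho(\tau)\ge\tfrac45H(r).\tag{6}$$

We use the following bound, proved in Section 5.2.

LEMMA 3. *Let $\mu>0$ and $0<v<2$, and set*

$$A=\frac{e^{\mu^2/(2-v)}}{\sqrt{v(2-v)}},\qquad B=\frac{e^{-\mu^2/v}}{\sqrt{v(2-v)}}.$$

*Let $w_1,\dots,w_n>0$ and $w_0=w_{n+1}=0$. Then, for $\tau=n\mu$, we have $\rho(\tau)\ge\tau^2/G^2$, where*

$$G=\frac{n}{2\sum_jw_j}\sum_{j=0}^n\sqrt{A(w_j^2+w_{j+1}^2)-2Bw_jw_{j+1}}.$$

Only two kinds of weights are needed:

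$$G=\begin{cases}\sqrt A+(n-1)\sqrt{(A-B)/2},& w=(1,\dots,1),\\[4pt] \tfrac3{10}\left(3\sqrt A+\sqrt{25A-24B}\right),& w=(3,4,3).\end{cases}\tag{7}$$

By Lemma 3, inequality (6) holds whenever

$$G^2\le Q_\tau(r),\qquad\text{where }Q_\tau(r)=\frac{5\,\tau^{2r}}{4H(r)}.\tag{8}$$

The function

$$\log Q_\tau(r)=\log\tfrac54+2r\log\tau+\big[-r\log r-(1-r)\log(1-r)\big]\tag{9}$$

is concave in $r\in[0,1]$. So, for a fixed choice of $(w,\mu,v)$, inequality (8) holds on an interval $[r_0,r_1]$ as soon as it holds at the two endpoints. Table 1 lists five choices whose intervals cover $[0,1]$.

TABLE 1

*Five applications of Lemma 3*

| $[r_0,r_1]$ | $w$ | $\mu$ | $v$ | $\tau$ | $A\le$ | $B\ge$ | $G^2\le$ | $Q_\tau(r_0)\ge$ | $Q_\tau(r_1)\ge$ |
|---|---|---|---|---|---|---|---|---|---|
| $[0,\ 0.3]$ | $(1)$ | 0.4 | 1 | 0.4 | 1.1736 | – | 1.1736 | 1.25 | 1.328 |
| $[0.3,\ 0.735]$ | $(1)$ | 1.02 | 0.58 | 1.02 | 2.2927 | – | 2.2927 | 2.329 | 2.294 |
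| $[0.735,\ 0.8]$ | $(1,1)$ | 0.91 | 2/3 | 1.82 | 1.9739 | 0.3062 | 5.3737 | 5.374 | 5.374 |
| $[0.8,\ 0.9]$ | $(3,4,3)$ | 0.85 | 0.7 | 2.55 | 1.8275 | 0.3734 | 9.2096 | 9.219 | 9.329 |
| $[0.9,\ 1]$ | $(1,1,1,1,1)$ | 0.91 | 2/3 | 4.55 | 1.9739 | 0.3062 | 25.58 | 26.45 | 25.87 |

The first five columns are exact, and the others are rounded in the direction shown. Since $G$ is increasing in $A$ and nonincreasing in $B$, the bounds on $G^2$ follow by inserting the tabulated bounds in (7). When $n=1$, $G^2=A$ and $B$ is not needed.

We write out the third row, which is the tightest. There

$$A=\sqrt{9/8}\;e^{0.621075}<1.9739,\qquad B=\sqrt{9/8}\;e^{-1.24215}>0.3062.$$

Thus $G<1.40496+0.91316$, so $G^2<5.3737$ and $\log G^2<1.68152$. The three terms of (9) give

$$\log Q_{1.82}(0.735)>0.22314+0.88028+0.57822=1.68164,$$

$$\log Q_{1.82}(0.8)>0.22314+0.95813+0.50040=1.68167.$$

In every row, the bound on $G^2$ is smaller than each of the last two entries. This proves (6) for all $r\in[0,1]$. Together with Lemmas 1 and 2 and equation (5), it yields the theorem.

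THEOREM 1 (Donoho and Low). *In the experiment of Section 2, with $\mathscr F$ convex and centrosymmetric and under the homogeneity assumption* (2),

$$\omega(\varepsilon)=\operatorname{val}(\mathscr P_{1,1})(2C)^{1-r}\varepsilon^r,$$

$$R_A^*(\varepsilon)=2^{2r-2}r^r(1-r)^{1-r}\omega^2(\varepsilon),$$

$$R^*(\varepsilon)\ge\tfrac45R_A^*(\varepsilon).$$

*This includes the cases $r=0$ and $r=1$. If $\operatorname{val}(\mathscr P_{1,1})=\infty$, all these quantities are infinite.*

The 1992 statement has $2^{2-2r}$ where we have $2^{2r-2}$. That is a misprint. Formula (2) of that paper reads $R_A^*(\varepsilon)=\sup_\delta\omega^2(\delta)\varepsilon^2/(4\varepsilon^2+\delta^2)$, and it also gives $2^{2r-2}$ when $\omega(\delta)$ is proportional to $\delta^r$.

**5. Proofs.**

5.1. *Proof of Lemma 2.* We may assume that $M>0$. Fix $m$ with $0<m<M\tau^r$. It suffices to prove both bounds with $(m/\tau)^2$ in place of $M^2\tau^{2r-2}$, and then to let $m$ increase to $M\tau^r$. By Lemma 1 there is $f\in\mathscr F$ with $\|Kf\|_2\le\tau\varepsilon$ and $T(f)>m$.

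If $Kf=0$, the data have the same law under $f$ and $-f$, so every estimate has maximum risk at least $m^2$. This is enough, because $\rho(\tau)\le\rho_A(\tau)\le\tau^2$.

Otherwise, apply (3) with $x=\tau\varepsilon/\|Kf\|_2\ge1$ and $y=1$. This preserves $J_2(f)$ and does not decrease $T(f)$. We may therefore assume that $u=Kf/(\tau\varepsilon)$ is a unit vector.

The functions $\theta f/\tau$, $|\theta|\le\tau$, lie in $\mathscr F$. Under $\theta f/\tau$, the statistic $X=Y(u)/\varepsilon$ is $N(\theta,1)$, and

$$Y(\psi)=\varepsilon\langle\psi,u\rangle X+Y\big(\psi-\langle\psi,u\rangle u\big).$$

The last term, as a process in $\psi$, is independent of $X$, and its law does not depend on $\theta$. Take any estimate with finite maximum risk and average it over this process. The result is a function of $X$, and it is affine if the original estimate was affine. By Jensen's inequality its risk on the segment is no larger. The quantity being estimated is $\theta T(f)/\tau$. So the maximum risk is at least $(T(f)/\tau)^2\rho(\tau)$, and at least $(T(f)/\tau)^2\rho_A(\tau)$ in the affine case. $\square$

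5.2. *Proof of Lemma 3.* For $0\le j\le n+1$, put $\theta_j=(2j-n)\mu$ and let $q_j$ be the $N(\theta_j-\mu,v)$ density. The points $\theta_0,\dots,\theta_n$ lie in $[-\tau,\tau]$. Define

$$g_j=w_jq_j-w_{j+1}q_{j+1},\qquad 0\le j\le n.$$

Since $w_0=w_{n+1}=0$, telescoping gives

$$\sum_{j=0}^ng_j=0,\qquad\sum_{j=0}^n\theta_j\int g_j=\sum_{j=1}^nw_j(\theta_j-\theta_{j-1})=2\mu\sum_jw_j.\tag{10}$$

Let $\phi$ be the standard normal density, and let $\delta(X)$ be an estimate with maximum risk $R<\infty$ on $[-\tau,\tau]$. By (10) and the Cauchy–Schwarz inequality,

$$2\mu\sum_jw_j=\sum_{j=0}^n\int\big(\theta_j-\delta(x)\big)g_j(x)\,dx\le\sqrt R\,\sum_{j=0}^n\left(\int\frac{g_j^2(x)}{\phi(x-\theta_j)}\,dx\right)^{1/2}.\tag{11}$$

We now evaluate the integrals on the right. They are finite, which also shows that the integrals in the middle converge absolutely.

Move the origin to $\theta_j$, so that $q_j$ and $q_{j+1}$ have means $-\mu$ and $\mu$. For $s,t\in\{-\mu,\mu\}$, the product of the $N(s,v)$ and $N(t,v)$ densities, divided by $\phi$, has integral

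$$\frac1{v\sqrt{2\pi}}\int\exp\left\{-\frac{2-v}{2v}x^2+\frac{s+t}{v}x-\frac{\mu^2}{v}\right\}dx=\frac1{\sqrt{v(2-v)}}\exp\left\{\frac{(s+t)^2}{2v(2-v)}-\frac{\mu^2}{v}\right\}.$$

This equals $A$ when $s=t$ and $B$ when $s=-t$. The $j$th integral on the right of (11) is therefore

$$A(w_j^2+w_{j+1}^2)-2Bw_jw_{j+1}.$$

Multiplying (11) by $n/(2\sum_jw_j)$ gives $\tau\le G\sqrt R$. $\square$
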